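# Black-Box Derandomization of BPP at Every Length Yields One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Hardness of learning boolean circuits derandomizes $\mathcal{RP}$ one input length at a time. We show that the same can be done for $\mathcal{BPP}$ by a black-box proof if and only if non-uniform one-way functions can be based on the hardness of learning by a black-box proof. The reduction may be arbitrarily adaptive, and the simulation may take any amount of time, provided that it tries a negligible fraction of the random strings. We prove a uniform version for satisfiability, and we bound the advice a simulation needs in order to escape these conclusions.

## 1 Introduction

Under non-uniform hardness assumptions, one-sided and two-sided error can be removed by the same means, because hitting set generators already derandomize $\mathcal{BPP}$ [ACR98]. The known results under uniform assumptions are less symmetric. Köbler, Lindner and Schuler [KLS99] approximate every language in $\mathcal{RP}$ in subexponential time, at infinitely many lengths, assuming that circuits cannot be learned with membership queries under the uniform distribution. The theorem of Impagliazzo and Wigderson [IW98] gives this conclusion even for $\mathcal{BPP}$. But the argument of [IW98] needs the simulation to fail at many lengths together, whereas that of [KLS99] turns a failure at a *single* length into a learner. Hardness at almost all lengths therefore derandomizes $\mathcal{RP}$ at almost all lengths. Later results for almost all lengths have the same asymmetry: they cover $\mathcal{RP}$ outright, and $\mathcal{BPP}$ only with advice [CRTY20, CRT22].

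We ask what it would take to carry the length-by-length argument of [KLS99] over to $\mathcal{BPP}$. For black-box arguments it takes exactly a construction of (non-uniform) one-way functions from the hardness of learning (Theorem 2). As far as we know, finding such a construction is still open; see [ABX08, Pic20]. In particular, any superpolynomial saving over trying all random strings can be upgraded to a polynomial-time pseudorandom generator. With satisfiability in place of learning, the equivalence holds for uniform algorithms. Derandomizing $\mathcal{BPP}$ in this way from $\mathcal{NP}$-hardness is thus the same problem as basing one-way functions on $\mathcal{NP}$-hardness [AGGM06].

Constant advice does not remove the obstacle (Theorem 5). For problems above $\mathcal{NP}$, each value of the advice, and each further length at which the simulation is assumed to fail, is worth at most two quantifier alternations. For parity counting over $k$ variables, the advice needed is therefore $\log(k/\log k)$ bits up to an additive constant, unless such problems can be solved with fewer alternations than any relativizing method allows (Corollary 10).

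The closest earlier results are those of Gutfreund and Vadhan [GV08]. They show that non-adaptive reductions to breaking a generator exist only for problems in $\mathcal{BPP}^{\mathcal{NP}}$, and they obtain the bound $\mathcal{PSPACE}$ when queries of equal length are asked in parallel. Hirahara and Watanabe [HW20] improve the first bound to $\mathcal{AM}\cap\mathrm{co}\mathcal{AM}$. Nanashima [Nan21] derives one-way functions from non-adaptive reductions of $\mathcal{NP}$ to breaking auxiliary-input hitting set generators. None of these results allows adaptive queries of one length. We put no restriction on adaptivity, and this is possible only because we use both sides of the error: for one-sided error our conclusions are false unless the polynomial hierarchy collapses.

The new step is Lemma 4, which compares two probabilistic algorithms that look alike to the simulation but give opposite answers. The reduction cannot tell the first from the algorithm that always rejects, and the second can be computed with an inverter. We combine this with the familiar division of queries into heavy and light ones [BT06, GV08], the recognition of heavy strings by hashing and inversion [IL89, IL90], and the method of [GST07] for finding hard instances.

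Our results concern proofs that use the probabilistic algorithm as an oracle. Such proofs may use the hard problem in any way, including arithmetization. We make no claim about proofs that use the code or the efficiency of the algorithm, or about hardness on almost all inputs as in [CT21].

## 2 Preliminaries

**Probability.** The letter $U$ denotes a uniformly random string of the appropriate length. The *density* of $E\subseteq\{0,1\}^N$ is $|E|/2^N$. We identify sets with their characteristic functions and write $\overline E$ for the complement. A function $T$ *distinguishes* a generator $G$ if
$$|\Pr(T(G(U))=1)-\Pr(T(U)=1)|\ge 1/4.$$

The size parameter is $k$, and all guarantees are meant for sufficiently large $k$. A quantity is *negligible* if it is $k^{-\omega(1)}$. Oracle algorithms obey their time bounds with every oracle. A *non-uniform* algorithm receives an additional string of polynomial length that depends on $k$ only, and not on the oracle.

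**Learning and other tasks.** A *task* has instances of each size $k$, and an experiment in which an algorithm $A$, given $1^k$, tries to solve an instance. We consider three kinds.

- LEARN. An instance is a circuit $f$ with $k$ inputs and size at most $2k$. The algorithm makes membership queries to $f$ and outputs a circuit $h$. It succeeds if $h(X)=f(X)$ for a fresh uniform $X$. If $A$ has further oracles, then $h$ may contain gates for them.
- SAT. An instance is a satisfiable circuit of description length at most $k$. The algorithm succeeds if it outputs a satisfying assignment.
- Deciding a language $L$. An instance is a string $z\in\{0,1\}^k$. The algorithm succeeds if it outputs $L(z)$.

We say that $A$ has *advantage* $\epsilon$ at size $k$ if it succeeds with probability at least $1/2+\epsilon$ on every instance of that size. By [KLS99, Lemmas 5 and 6] and [BL93], a polynomial-time algorithm with inverse polynomial advantage for LEARN exists exactly if boolean circuits are polynomial-time pac-learnable with membership queries under the uniform distribution.

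**One-way functions.** A function $I$ *inverts $g$ with error $\eta$* if
$$\Pr\big(g(I(g(U)))\ne g(U)\big)\le\eta.$$
We say that *non-uniform one-way functions exist* if, for some polynomial-size circuit family $g$ and some polynomial $q$, no polynomial-size circuit family inverts $g_k$ with error $1/q(k)$ for almost all $k$. By [Yao82], this is equivalent to the usual definition with security at infinitely many lengths.

**Definition.** A task $\Pi$ *reduces to inversion* if there are a polynomial-time function ensemble $g$, a probabilistic polynomial-time oracle algorithm $A$, and polynomials $p,q$ such that $A^I$ has advantage $1/p(k)$ for $\Pi$ at size $k$ whenever $I$ inverts $g_k$ with error $1/q(k)$. In the non-uniform version, both $g$ and $A$ may be non-uniform.

**Theorem 1** ([Yao82, HILL99]; see also [HRV13]). *Let $g$ be a polynomial-time function ensemble, let $q$ be a polynomial, and let $0<\gamma<1$. There are a polynomial-time ensemble $G:\{0,1\}^{d(k)}\to\{0,1\}^{N(k)}$ with $k\le d(k)\le N(k)^\gamma$ and a probabilistic polynomial-time oracle algorithm $B$ with the following property. If $T$ distinguishes $G_k$, then $B^T$ finds a preimage of $g_k(U)$ with probability at least $1-1/q(k)$. If $g$ is non-uniform, the same holds with non-uniform $G$ and $B$.*

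**Derandomization schemes.** A *test* is a function $T:\{0,1\}^N\to\{0,1\}$ that takes one value, denoted $\mathrm{maj}(T)$, on at least $3/4$ of its arguments. It describes a bounded-error algorithm on a fixed input.

An *estimator* is a deterministic procedure $M$ that queries $T$ adaptively and outputs a bit $M^T$. Its running time is unrestricted. Its *density* is $q/2^N$, where $q\ge1$ is the largest number of queries it makes. A test $T$ *refutes* $M$ if $M^T\neq\mathrm{maj}(T)$. For example, the *majority vote over* a generator $G$ outputs a most frequent value of $T(G(u))$, and any test that refutes it distinguishes $G$.

**Definition.** A *scheme of width $w=w(k)$* for a task $\Pi$ consists of estimators $M_1,\dots,M_w$ for each $k$, a probabilistic polynomial-time oracle algorithm $R$, and a polynomial $p$, such that:

1. the width and the lengths $N_1,\dots,N_w$ on which the estimators operate are polynomially bounded;
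2. the largest density of the estimators is negligible;
3. if $T_i$ refutes $M_i$ for every $i$, then $R^{T_1,\dots,T_w}$ has advantage $1/p(k)$ for $\Pi$ at size $k$.

The reduction $R$ may be non-uniform. The scheme is *uniform* if $R$ is uniform and $w,N_1,\dots,N_w$ are computable in polynomial time. The estimators need not be computable in either case.

In a *one-sided scheme*, each estimator outputs the OR of the answers it receives, and condition 3 is required only for tests with $\mathrm{maj}(T_i)=1$. This is what is needed for $\mathcal{RP}$. The proof in [KLS99] gives a one-sided scheme of width one for LEARN. Its estimator queries all outputs of the Nisan–Wigderson generators based on circuits of size $2k$.

**Remark 1.** Schemes also cover simulations that depend on the input and on advice. Suppose that a simulation with $\alpha=O(\log n)$ advice bits decides $x\in\{0,1\}^n$ by evaluating an algorithm $B(x,\cdot)$ on at most $2^{n/2}$ strings of length $N\ge2n$. These may be chosen in any way from $x$, the advice and the previous answers. Suppose that its correctness proof solves $\Pi$, at a size polynomially related to $n$, with oracle access to any bounded-error $B$ on which every advice string errs for a $2^{-\alpha-1}$ fraction of the inputs.

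For an advice string $a$, let $M_a^T$ be the majority of the decisions made with advice $a$ on the inputs with prefix $a$, where $B(x,r)=T(r)$. This estimator has density at most $2^{-n/2}$. If $T_a$ refutes $M_a$ for every $a$, then the proof applies to $B(ax',r)=T_a(r)$. So we obtain a scheme of width $2^\alpha$. A proof that assumes failure at $v$ such lengths gives width $v2^\alpha$.

## 3 Derandomization of $\mathcal{BPP}$ without advice

Our main result characterizes the schemes of width one.

**Theorem 2.** *For LEARN, and for each of the other tasks, the non-uniform versions of the following statements are equivalent.*

1. *The task has a scheme of width one.*
2. *The task reduces to inversion.*
3. *For every $0<\gamma<1$, the task has a scheme of width one whose estimator is the majority vote over a polynomial-time generator with seed length at most $N^\gamma$.*

*For SAT, the uniform versions are equivalent as well.*

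The proof rests on two lemmas. The first uses an inverter to build a set that contains the likely outputs of a sampler.

**Definition.** Let $S:\{0,1\}^m\to\{0,1\}^N$, and let $\sigma$ be a positive integer. A set $E\subseteq\{0,1\}^N$ is a *$\sigma$-cover* of $S$ if it has density at most $1/4$, and every set $Q$ of density at most $2^{-6\sigma}$ satisfies
$$\Pr(S(U)\in Q\setminus E)\le 2^{1-\sigma}.$$

Suppose that $\sigma\le N\le m$, and put $j=m-N+\sigma$. For $u\in\{0,1\}^m$ and a $j\times m$ matrix $H$ over $GF(2)$, define
$$g_S(u,H)=(S(u),H,Hu).$$

**Lemma 3.** *Let $I$ invert $g_S$ with error $2^{-2\sigma}$. For uniformly chosen $H$ and $y\in\{0,1\}^j$, the set*
$$E=\{r : g_S(I(r,H,y))=(r,H,y)\}$$
*is a $\sigma$-cover of $S$ with probability at least $1-6\cdot2^{-\sigma}$. Moreover, $S$ has a $\sigma$-cover of the form $\{S(u):Hu=y\}$ if $\sigma\ge3$.*

*Proof.* Every element of $E$ equals $S(u)$ for a solution $u$ of $Hu=y$. The expected number of solutions is $2^{m-j}=2^{N-\sigma}$. By Markov's inequality, the density of $E$ exceeds $1/4$ with probability at most $4\cdot2^{-\sigma}$.

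Let $\mu$ be the distribution of $S(U)$, and let $V$ be the set of strings $r$ with $\mu(r)\ge2^{5\sigma-N}$. Each $r\in V$ has at least $2^{j+4\sigma}$ preimages under $S$. By the leftover hash lemma [HILL99], conditioned on $S(U)=r$, the pair $(H,HU)$ is within statistical distance $2^{-2\sigma}$ of uniform. Hence
$$\mathsf{E}\,\mu(V\setminus E)\le\sum_{r\in V}\mu(r)\Big(\Pr\big(I\text{ fails on }g_S(U,H)\mid S(U)=r\big)+2^{-2\sigma}\Big)\le2\cdot2^{-2\sigma}.$$
So $\mu(V\setminus E)\le2^{-\sigma}$, except with probability $2\cdot2^{-\sigma}$. When this bound holds, every $Q$ of density at most $2^{-6\sigma}$ satisfies
$$\mu(Q\setminus E)\le\mu(V\setminus E)+\mu(Q\setminus V)\le2^{-\sigma}+2^{N-6\sigma}\,2^{5\sigma-N}=2^{1-\sigma}.$$
For the last assertion, take an $I$ that finds a preimage whenever there is one. □

We state the second lemma for arbitrary width, since Section 4 uses it again. Fix a scheme and a size $k$. Let $t$ be a power of two, polynomially bounded in $k$, that bounds all $N_i$ and the running time of the whole experiment with $R$. For LEARN this includes evaluating the hypothesis. Put
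$$\sigma=4+\lceil\log(wtp)\rceil.$$
Then $2^\sigma$ is polynomially bounded. For large $k$ all estimators therefore have density at most $2^{-6\sigma}$, and in particular $N_i\ge6\sigma$.

A tuple $O=(O_1,\dots,O_w)$ is a *partial refutation* with index set $J$ if $O_i$ refutes $M_i$ for $i\in J$ and $O_i$ is identically zero for $i\notin J$. We call an instance $z$ *bad for $O$* if $R^O$ succeeds on $z$ with probability less than $1/2+1/(2p)$.

The sampler $S_{O,z,i}$ takes as input $t$ coins and an index $\tau\in\{1,\dots,t\}$. It runs the experiment with $R^O$ on $z$ and outputs the $\tau$-th query to the $i$-th oracle, or $0^{N_i}$ if there is no such query.

**Lemma 4.** *Let $O$ be a partial refutation with index set $J$, and let $z$ be bad for $O$. For each $i\notin J$, let $E_i$ be any $\sigma$-cover of $S_{O,z,i}$. Then $\overline{E_i}$ refutes $M_i$ for some $i\notin J$.*

*Proof.* Assume otherwise, and let $i\notin J$. The function $\overline{E_i}$ is a test with majority value 1, so $M_i$ outputs 1 on it. Let $Q_i$ be the set of queries that $M_i$ makes in this run, and put
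$$W_i=Q_i\setminus E_i.$$
The functions $W_i$ and $\overline{E_i}$ agree on $Q_i$, so $M_i$ also outputs 1 on $W_i$. But $W_i$ has density at most $2^{-6\sigma}$, so it is a test with majority value 0. Thus $W_i$ refutes $M_i$.

Put $W_i=O_i$ for $i\in J$. Now every estimator is refuted, and $R^W$ succeeds on $z$ with probability at least $1/2+1/p$.

Run the experiments with $O$ and with $W$ on the same coins. They coincide unless the one with $O$ asks some oracle $i\notin J$ about a string in $Q_i\setminus E_i$. This has probability at most
$$\sum_{i\notin J}t\cdot\Pr\big(S_{O,z,i}(U)\in Q_i\setminus E_i\big)\le wt\,2^{1-\sigma}\le\frac1{8p}.$$
Hence $z$ is not bad for $O$, a contradiction. □

The conclusion of the lemma does not mention $z$. At width one, a single bad instance thus leads to a test with which $R$ solves all instances.

*Proof of Theorem 2.* Statement 3 clearly implies statement 1.

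Assume statement 2, with $g,A,p,q$ as in the definition. Apply Theorem 1 with the polynomial $2pq$, and take the majority vote over $G_k$ as the estimator. A refuting test $T$ distinguishes $G_k$. The reduction chooses the coins of $B$ at random and keeps them fixed, which turns $B^T$ into a function $I$. It then runs $A^I$. By Markov's inequality, $I$ inverts $g_k$ with error $1/q$, except with probability $1/(2p)$. So the advantage is at least $1/(2p)$. This proves statement 3, in both the uniform and the non-uniform version.

Now assume statement 1. The zero function is a partial refutation with $J=\emptyset$. If no instance of size $k$ is bad for it, let $g_k$ be the identity and let $A$ run $R^0$. Otherwise fix a bad instance $z$ non-uniformly, put $S=S_{0,z,1}$, and let $g_k=g_S$. Given $z$, this function is computable in polynomial time.

Suppose that $I$ inverts $g_k$ with error $2^{-2\sigma}$. The algorithm $A^I$ chooses $H$ and $y$ at random and runs $R^{\overline E}$, with $E$ as in Lemma 3. Each query to $\overline E$, and each $\overline E$-gate of a hypothesis, is implemented by one call of $I$ and one evaluation of $g_k$. By Lemmas 3 and 4, $\overline E$ refutes the estimator, except with probability $6\cdot2^{-\sigma}\le1/(2p)$. Hence $A^I$ has advantage $1/(2p)$, and statement 2 follows.

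It remains to avoid the non-uniform choice of $z$ when the task is SAT and the scheme is uniform. We may assume $p\ge5$. Let $A_k(\varphi;\rho)$ use the coins $\rho$ to run $R^0$ independently $k+10$ times on $\varphi$ at size $k$, and return a satisfying assignment if one is found. Call $\rho$ *typical* if every instance of size $k$ that $A_k(\cdot\,;\rho)$ leaves unsolved is bad for the zero oracle. There are fewer than $2^{k+1}$ instances, so $\rho$ is typical with probability at least $1-2^{-9}$.

Following [GST07], construct a circuit $\Psi_\rho$ that accepts $(\varphi,a)$ if and only if $\varphi$ has length at most $k$, the assignment $a$ satisfies $\varphi$, and $A_k(\varphi;\rho)$ finds no satisfying assignment. Its description length is bounded by a polynomial $k'\ge k$. Let $\varphi_{\rho,\rho'}$ be the first component of the assignment found by $A_{k'}(\Psi_\rho;\rho')$, or a fixed instance if none is found.

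**Claim 1.** *If $\rho$ is typical at size $k$ and $\rho'$ is typical at size $k'$, then one of the following holds:*

- *$A_k(\cdot\,;\rho)$ solves every instance of size $k$;*
- *$\varphi_{\rho,\rho'}$ is a bad instance of size $k$;*
- *$\Psi_\rho$ is a bad instance of size $k'$.*

*Proof.* If $\Psi_\rho$ is unsatisfiable, the first case holds. If $A_{k'}(\Psi_\rho;\rho')$ finds a satisfying assignment, then $\varphi_{\rho,\rho'}$ is an instance left unsolved by $A_k(\cdot\,;\rho)$, which gives the second case. Otherwise $\Psi_\rho$ is an instance left unsolved by $A_{k'}(\cdot\,;\rho')$, which gives the third. □

Let $S_0$ be the sampler for the zero oracle and $\varphi_{\rho,\rho'}$ at size $k$. Let $S_1$ be the sampler for the zero oracle and $\Psi_\rho$ at size $k'$; it is defined even if $\Psi_\rho$ is unsatisfiable. With inputs and outputs padded to fixed lengths, put
$$g_k(\rho,\rho',b,v)=(\rho,\rho',b,g_{S_b}(v)),\qquad b\in\{0,1\}.$$
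This ensemble is uniformly computable in polynomial time. Let $\eta$ be the smaller of $2^{-2\sigma(k)}$ and $2^{-2\sigma(k')}$, and let $I$ invert $g_k$ with error $\eta/100$. For all but a $2/100$ fraction of the pairs $(\rho,\rho')$, the corresponding restrictions of $I$ invert both $g_{S_0}$ and $g_{S_1}$ with error $\eta$.

On an instance $\varphi$ of size $k$, choose $\rho$ and $\rho'$, and form sets $E_0,E_1$ from these two restrictions as in Lemma 3. Run $A_k(\varphi;\rho)$. Also run $R^{\overline{E_0}}$ at size $k$ and $R^{\overline{E_1}}$ at size $k'$ on $\varphi$, ten times each. Output any satisfying assignment that is found. By the claim and Lemmas 3 and 4, this fails with probability at most
$$2^{-8}+\frac2{100}+\frac1{10}+2^{-10}<\frac14.$$
Thus SAT reduces uniformly to inversion. □

## 4 Derandomization of $\mathcal{BPP}$ with advice

By Remark 1, $\alpha$ bits of advice correspond to width $2^\alpha$. The next theorem limits what a given width can achieve.

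**Theorem 5.** *Let $\Pi$ have a scheme of width $w$.*

1. *If non-uniform one-way functions do not exist, then probabilistic circuits of size $k^{2^{O(w)}}$ have inverse polynomial advantage for $\Pi$.*
2. *If $\Pi$ is the task of deciding $L$, then $L$ is decided by a non-uniform polynomial-time alternating machine with at most $2w+2$ alternations.*

*Proof.* Start with the partial refutation that is zero in every component. As long as some instance $z$ is bad for the current $O$, choose $\sigma$-covers $E_i$ of the samplers $S_{O,z,i}$ for $i\notin J$. Lemma 4 gives an $i\notin J$ such that $\overline{E_i}$ refutes $M_i$. Replace $O_i$ by $\overline{E_i}$ and add $i$ to $J$. No instance is bad once $J=\{1,\dots,w\}$. So after $h\le w$ steps we reach a tuple $O$ for which $R^O$ has advantage $1/(2p)$. The two parts differ in the choice of the covers.

For part 1, there is a constant $c$ such that, for large $s$, every circuit of size at most $s$ is inverted with error $1/s$ by a circuit of size $s^c$. To see this, apply the hypothesis to the family whose $s$-th member is the most expensive one to invert.

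Suppose that after $\ell$ steps the components of $O$ have circuits of size $s_\ell$, where $s_0\ge2^{2\sigma}$ is polynomial and the $s_\ell$ are nondecreasing. Then each function $g_S$ of the next step has a circuit of size $k^{O(1)}s_\ell$. Invert it and fix a good pair $(H,y)$ in Lemma 3. The resulting covers have circuits of size $s_{\ell+1}\le(ks_\ell)^{O(1)}$. Hence $s_h\le k^{2^{O(w)}}$, and it remains to substitute these circuits for the oracles of $R$.

For part 2, use the last assertion of Lemma 3. The cover adopted in step $\ell$ then has the form
$$D_\ell=\{S_\ell(u):H_\ell u=y_\ell\},$$
where $S_\ell$ is a circuit of fixed polynomial size with oracle gates for $D_1,\dots,D_{\ell-1}$. Taking the majority of polynomially many runs of $R^O$ and fixing the coins gives a polynomial-size circuit $C$, with gates for $D_1,\dots,D_h$, that decides $L$ on $\{0,1\}^k$. Give the alternating machine $C$ and all $S_\ell,H_\ell,y_\ell$. It evaluates the following game.

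The first player claims that $C$ accepts the input, and lists answers for its oracle gates that lead to acceptance. Similarly, a player who claims $r\in D_\ell$ must name $u$ with $H_\ell u=y_\ell$, and list oracle answers under which $S_\ell(u)=r$. After either kind of move, the opponent disputes one listed answer. If that answer is "$r'\in D_{\ell'}$", the player who gave it must claim it next. If it is "$r'\notin D_{\ell'}$", the opponent must claim $r'\in D_{\ell'}$. A player who has no legal move loses.

A true claim can be supported by true answers, while any support of a false claim contains a false answer. By induction, a player wins exactly if that player's claim is true. The index decreases from claim to claim, so there are at most $2h+2$ moves, each of polynomial length. □

The next theorem is a matching upper bound for parity counting. Its proof is the bootstrapping argument of [IW98, TV07], with variables grouped into blocks as in [CRTY20]. We include it for the exact width.

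**Theorem 6.** *Let $\phi_k(z,y)$, with $|z|=|y|=k$, be boolean formulas constructible in polynomial time, and let*
$$F(z)=\bigoplus_y\phi_k(z,y).$$
*For every $\epsilon>0$, deciding $F$ has a uniform scheme of width at most $\epsilon k/\log k$. Its estimators are majority votes over generators and run in time $2^{O(k^2)}$.*

We use two known reconstruction procedures.

**Lemma 7** ([NW94, IW98]; cf. [KLS99, Lemmas 3 and 4]). *For $f:\{0,1\}^n\to\{0,1\}$ and $N\le2^n$, there is a generator $G_f:\{0,1\}^{4n^2}\to\{0,1\}^N$, computable in time polynomial in $n$ and $N$ with oracle $f$, for which the following holds. Given membership queries to $f$ and an oracle $T$ that distinguishes $G_f$, a probabilistic algorithm finds, with probability $1-2^{-n}$, a circuit with $T$-gates that agrees with $f$ on a $1/2+1/(8N)$ fraction of the inputs. The algorithm runs in time polynomial in $n$ and $N$.*

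**Lemma 8** ([STV01]). *There are a constant $c_0$ and a probabilistic algorithm with the following property. Suppose that $h:\mathbb F^m\to\mathbb F$ agrees with a polynomial $P$ of total degree at most $d$ on a fraction at least $\eta>c_0\sqrt{d/|\mathbb F|}$ of the points. With oracle $h$, the algorithm lists probabilistic oracle machines such that, with probability at least $1/2$, one of them computes $P$ at every point with error at most $1/4$ when given oracle $h$. The algorithm and the machines run in time polynomial in $m$, $d$, $1/\eta$ and $\log|\mathbb F|$.*

*Proof of Theorem 6.* Fix an integer $c\ge2/\epsilon$. Put $b=\lceil c\log k\rceil$, $w=\lceil k/b\rceil$, $N=k^3$ and $\beta=1/(8N)$. Pad $z$ and $y$ to $w$ blocks of $b$ bits each, and let the formula require the padding bits to be zero. Identify $\{0,1\}^b$ with a subset $K$ of a field $\mathbb F$ of characteristic 2.

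Arithmetize the formula, and replace each bit by the univariate polynomial of degree less than $2^b$ that extracts it from its block. This gives a polynomial-time computable polynomial $P_0$ in $2w$ variables. Its total degree is at most some $d=k^{O(1)}$ that does not depend on $\mathbb F$. Choose $|\mathbb F|$ polynomial in $k$ and larger than $2^b$, $d+1$ and $c_0^2d/\beta^6$. For $1\le i\le w$, define
$$P_i(z,y_1,\dots,y_{w-i})=\sum_{u\in K}P_{i-1}(z,y_1,\dots,y_{w-i},u).$$
Each $P_i$ has degree at most $d$, and $P_w$ extends $F$.

Let $f_i(v,a)$ be the inner product modulo 2 of $P_i(v)$ and $a\in\mathbb F$. This function has $\Theta(k)$ input bits and is computable in time $2^{O(k)}$. Let $M_i$ be the majority vote over $G_{f_i}$. It runs in time $2^{O(k^2)}$ and has density $2^{O(k^2)-k^3}$.

Given refuting tests, the reduction constructs circuits for $P_1,\dots,P_w$ in turn. A circuit for $P_{i-1}$ lets it answer queries to $P_i$ and $f_i$. So Lemma 7 yields a circuit $D$ that agrees with $f_i$ on a $1/2+\beta$ fraction of the inputs. For at least a $\beta$ fraction of the points $v$, the functions $D(v,\cdot)$ and $f_i(v,\cdot)$ then have agreement at least $1/2+\beta/2$. By Parseval's identity, at most $\beta^{-2}$ linear functions agree this well with $D(v,\cdot)$, and they can be listed by exhaustive search over $\mathbb F$. Hence, for some position in these lists, the entry in that position equals $P_i(v)$ for a $\beta^3$ fraction of the points.

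Apply Lemma 8 to each position $k$ times. Amplify every resulting machine by $O(k)$ repetitions and fix its coins at random. Except with exponentially small probability, one of the circuits obtained computes $P_i$ everywhere. Compare each circuit with $P_i$ at $10(d+1)k$ random points, and keep one that makes no mistake. Except with exponentially small probability, it errs on at most a $1/(10(d+1))$ fraction of the points. Interpolation from $d+1$ other points on a random line then gives $P_i$ at any point with error at most $1/10$. Amplifying and fixing the coins once more yields a circuit for $P_i$, again with exponentially small failure probability.

The circuit for $P_{i-1}$ was used only to answer queries, so all these circuits obey one polynomial size bound. The reduction therefore runs in polynomial time, and it finishes by evaluating $P_w$. □

Learning reduces to an $\mathcal{NP}$ search problem [BEHW87]. Such problems reduce probabilistically to a $\oplus\mathcal P$-complete function $F$ of the above form [VV86], with all queries padded to one length. Theorems 5 and 6 thus give the following bounds for learning.

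**Corollary 9.** *LEARN has a uniform scheme of polynomial width. Each of the following implies that non-uniform one-way functions exist:*

1. *LEARN has a scheme of constant width, and no polynomial-size circuits have inverse polynomial advantage for it.*
2. *LEARN has a scheme of width $o(\log k)$, and for some $\gamma>0$ no circuits of size $2^{k^\gamma}$ have inverse polynomial advantage for it.*

For learning, this leaves open the range between about $\log\log k$ and $O(\log k)$ advice bits. For parity counting the bounds meet.

**Corollary 10.** *Let $F$ be as in Theorem 6.*

1. *Deciding $F$ has a uniform one-sided scheme of width one.*
2. *If $F$ is $\oplus\mathcal P$-complete, then it has no scheme of constant width, unless the polynomial hierarchy collapses.*
3. *It has no scheme of width $o(k/\log k)$, unless it can be decided in non-uniform polynomial time with $o(k/\log k)$ alternations.*

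*Proof.* For part 1, take the OR over the ranges of all the generators in Theorem 6. A test with majority value 1 that refutes this estimator vanishes on every range, so it refutes every $M_i$. For part 2, Theorem 5 and Toda's theorem [Tod91] place the polynomial hierarchy in $\Sigma_c^p/\mathrm{poly}$ for a constant $c$, and the hierarchy then collapses [Yap83]. Part 3 is immediate from Theorem 5. □

No relativizing method achieves the alternative in part 3. If $\phi_k$ is an oracle, polynomial time with $a$ alternations gives circuits of depth $a+O(1)$ and size $2^{k^{O(1)}}$ for the parity of $2^k$ bits, which forces $a=\Omega(k/\log k)$ [Hås86]. Parts 1 and 2 show that the passage from hitting sets to $\mathcal{BPP}$ in [ACR98] has no length-by-length counterpart for uniform black-box reductions, unless the polynomial hierarchy collapses.
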